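\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\Vert\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\qmix}{q_{\mathrm{mix}}^\star}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\ea}{\varepsilon_{\mathrm{approx}}}
\newcommand{\lbest}{\bar\lambda_{\mathrm{best}}}

\title{Optimality of Constrained Diffusion Models\\ via a Mixture Identity}
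\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constrained diffusion model fits one data distribution while staying within prescribed KL divergences of several others. Khalafi, Ding, and Ribeiro showed that dual training produces a model that is close in total variation to an optimal mixture of these distributions. Their proof bounds the distance between two Lagrange multipliers, which requires strong concavity of the dual function. We give a short proof in which multipliers are never compared. It rests on one inequality: the mixture selected by dual training is at least as close, in KL divergence, to the ideal constrained solution as it is to the trained model. We bound the latter divergence by a direct entropy calculation, so no convergence theorem for diffusion models is quoted. The proof uses three of the five original assumptions, removes the parametrization term from the bound, and reduces the other two terms.
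\end{abstract}

\section{Introduction}\label{sec:intro}

A generative model is often asked to represent several distributions at once, such as a training set and its minority classes. Khalafi, Ding, and Ribeiro~\cite{KDR} express this requirement by $m$ KL divergence constraints on a diffusion model, and train the model by dual ascent. Their main optimality theorem~\cite[Theorem~3]{KDR} compares the trained model $\bar p^\star(\bar\lambda^\star)$ with the optimal mixture $\qmix$ of the data distributions. In dimension $d$, with $T$ diffusion steps and score error $\es$, it reads
\begin{equation}\label{eq:original}
\TV\big(\qmix,\,\bar p^\star(\bar\lambda^\star)\big)
\;\lesssim\;
\frac{d^2\log^3T}{\sqrt T}
+\sqrt{\frac{8}{\mu}\,mR\,\big(1+\norm{\bar\lambda^\star}_1\big)\,\nu}
+\sqrt d\,(\log^2T)\,\es .
\end{equation}
Here $R$ bounds the score functions, $\nu$ measures how well the parametrization approximates them, and $\mu$ is a modulus of strong concavity of the dual function.

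The proof of~\eqref{eq:original} passes through the multipliers. It shows that the dual function is differentiable, derives strong concavity from linear independence of the constraints, and estimates how parametrization perturbs the dual function. It then bounds the distance between the parametrized and unparametrized multipliers and converts it into a distance between mixtures. The sampling error is taken from Li, Wei, Chen, and Chi~\cite{LWCC}.

The conclusion concerns only mixtures, and the Lagrangian already measures the distance to a mixture. Using this directly removes all five steps above. We obtain the following results.
\begin{itemize}
\item[(i)] For any class of models, convex or not, the mixture at an optimal multiplier is approximated by the ideal constrained solution at least as well as by any model in the class (Lemma~\ref{lem:comparison}).
\item[(ii)] We deduce~\eqref{eq:original} in the stronger form
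\[
\TV\big(\qmix,\,\bar p^\star(\bar\lambda^\star)\big)\;\lesssim\;\frac{\sqrt d\,\log T}{\sqrt T}+\sqrt{\log T}\;\es ,
\]
without the richness and linear independence conditions~\cite[Assumptions~4 and~5]{KDR} (Theorem~\ref{thm:main}). Beyond basic properties of the KL divergence, we quote only Pinsker's inequality and de Bruijn's identity.
\item[(iii)] The same inequality handles inexact, stochastic dual ascent (Theorem~\ref{thm:stochastic}).
\end{itemize}

\noindent\textbf{Related work.}
The only proof of~\eqref{eq:original} that we know is the original one, which follows the multiplier perturbation analysis of Elenter, Chamon, and Ribeiro~\cite{ECR}. Huan, Lu, and Aeron~\cite{HLA} recently proved an analogous bound for flow matching under a sample-wise constraint, again through strong concavity. The constrained framework has also been extended to alignment, composition, and unlearning~\cite{KHDR,KRD}.

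Our tools come from the theory of channel capacity. Lemma~\ref{lem:identity} is Tops{\o}e's compensation identity~\cite{Topsoe}. The proof of Theorem~\ref{thm:saddle} adapts the standard perturbation argument for the capacity saddle point; see~\cite{Kemperman} and~\cite[Chapter~5]{PW}. That a dual gap controls a primal distance is also familiar in strongly convex optimization, e.g.,~\cite{BT}. What we add is the application of these ideas at the multiplier of a nonconvex parametrized problem, where they make any sensitivity analysis unnecessary.

For the sampling error we adapt the discrete-time argument of Reeves and Pfister~\cite{RP} to the sampler and schedule of~\cite{KDR}, with Fisher information in place of their minimum mean-square error. KL bounds that are nearly linear in $d$ are due to Benton et al.~\cite{BDDD}, and we claim no novelty for that rate.

\section{Preliminaries}\label{sec:prelim}

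Section~\ref{sec:processes} fixes the diffusion processes of~\cite{KDR}, and Section~\ref{sec:loss} relates their KL divergence to score matching.

\subsection{Diffusion processes}\label{sec:processes}

The forward process draws $x_0\in\mathbb R^d$ from a data distribution $r$ and sets $x_t=\sqrt{\alpha_t}\,x_{t-1}+\sqrt{\beta_t}\,w_t$, where $\alpha_t=1-\beta_t$ and the $w_t$ are independent standard Gaussians. We write $r_t$ for the density of $x_t$, and we also use $r$ for the law of the path $x_{1:T}$. A score function $s$ defines a backward process $p_s$ by
\[
x_T\sim\cN(0,I),\qquad
x_{t-1}\mid x_t\;\sim\;\cN\Big(\frac{x_t+\beta_t\,s(x_t,t)}{\sqrt{\alpha_t}},\ \frac{\beta_t}{\alpha_t}I\Big)
\quad\text{for } t=T,\ldots,2 .
\]
Data lie in the ball of radius $T^c$, and the schedule is
\[
\beta_1=T^{-c_0},\qquad
\beta_t=c_T\min\{\beta_1(1+c_T)^t,\,1\}\ \text{ for } t\ge2,\qquad
c_T=\frac{c_1\log T}{T}.
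\]
The constants $c,c_0,c_1$ are positive, and $c_1$ must be large enough for $x_T$ to be nearly Gaussian~\cite{LWCC}. Explicitly, we take $c_1\ge\max\{4c_0,\,4c+2\}$. We assume $T\geq2$ and $c_T\le1/2$; for larger $c_T$ the bound in Theorem~\ref{thm:main} exceeds one.

Divergences between processes are taken over $x_{1:T}$. A bound on $\TV(r,p)=\sup_A|r(A)-p(A)|$ therefore also holds for the generated sample $x_1$. This is the sense of~\eqref{eq:original}: the theorem quoted from~\cite{LWCC} concerns $x_1$, which~\cite{KDR} identifies with $x_0$. At time zero no such bound is possible, since the data may be a point mass.

\subsection{KL divergence and score matching}\label{sec:loss}

\begin{lemma}[Sampling error]\label{lem:sampling}
Let $r$ be supported in the ball of radius $T^c$. There is a number $C(r)\le 81c_1^2\,d\,(\log^2T)/T$ such that, for every score function $s$,
\begin{equation}\label{eq:sampling}
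\KL{r}{p_s}\;=\;C(r)+\sum_{t=2}^T\frac{\beta_t}{2}\,\E_{r_t}\norm{s(x_t,t)-\nabla\log r_t(x_t)}^2 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:sampling}. The lemma has two uses. It bounds the error of a model with accurate scores. It also shows that on backward processes the KL divergence over $x_{1:T}$ is a score matching loss over $t=2,\ldots,T$, up to an additive constant. This is the setting of~\cite[Section~2.2]{KDR}, where the reconstruction term of the evidence lower bound is discarded. Additive constants only shift the thresholds $b_i$ below.

\section{Constrained diffusion models and mixtures}\label{sec:unparam}

We rewrite the Lagrangian in Section~\ref{sec:lagrangian} and find its saddle point in Section~\ref{sec:ideal}.

\subsection{Lagrangian as a divergence from a mixture}\label{sec:lagrangian}

Let $q^0=q$ be the training distribution and let $q^1,\ldots,q^m$ be the distributions in the constraints. A \emph{model} is any law $p$ of $x_{1:T}$ for which all $\KL{q^i}{p}$ are finite. For a class $\cP$ of models, consider
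\begin{equation}\label{eq:problem}
\begin{array}{rl}
\displaystyle\minimize_{p\,\in\,\cP} & \KL{q}{p}\\[0.15cm]
\text{subject to} & \KL{q^i}{p}\le b_i\quad\text{for } i=1,\ldots,m.
\end{array}
\tag{U-KL}
\end{equation}

\begin{assumption}[Strict feasibility]\label{ass:slater}
Some $\tilde p\in\cP$ satisfies every constraint with slack at least $\zeta>0$.
\end{assumption}

\begin{assumption}[Bounded data]\label{ass:bounded}
Each of $q^0,\ldots,q^m$ is supported in the ball of radius $T^c$.
\end{assumption}

For $\lambda\in\mathbb R_+^m$, the Lagrangian and the mixture are
\[
\cL(p,\lambda)=\KL{q}{p}+\sum_{i=1}^m\lambda_i\big(\KL{q^i}{p}-b_i\big),
\qquad
q^{(\lambda)}=\frac{q+\sum_{i=1}^m\lambda_iq^i}{1+\norm{\lambda}_1}.
\]
Mixing commutes with the forward process, so the second formula holds for data distributions and for path laws. Under Assumption~\ref{ass:bounded}, backward processes with square-integrable scores are models by Lemma~\ref{lem:sampling}. Mixtures are models too: forward processes share their transitions, so $\KL{q^i}{q^{(\lambda)}}=\KL{q^i_1}{q^{(\lambda)}_1}\le 2T^{2c}/\beta_1$ by convexity. Put $G(\lambda)=\cL(q^{(\lambda)},\lambda)$.

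\begin{lemma}[Mixture identity]\label{lem:identity}
Let Assumption~\ref{ass:bounded} hold. For every model $p$ and every $\lambda\ge0$,
\[
\cL(p,\lambda)\;=\;G(\lambda)+(1+\norm{\lambda}_1)\,\KL{q^{(\lambda)}}{p}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:identity}. Thus $G$ is the dual function when all models are allowed, and minimizing the Lagrangian over any class amounts to fitting $q^{(\lambda)}$.

\subsection{Ideal constrained model}\label{sec:ideal}

\begin{theorem}[Saddle point]\label{thm:saddle}
Let Assumptions~\ref{ass:slater} and~\ref{ass:bounded} hold. Then $G$ attains its maximum $F^\circ$ on $\mathbb R^m_+$. For any maximizer $\lambda^\circ$, the mixture $q^\circ=q^{(\lambda^\circ)}$ satisfies
\begin{equation}\label{eq:saddle}
\cL(q^\circ,\lambda)\;\le\;F^\circ\;\le\;\cL(p,\lambda^\circ)
\quad\text{for all }\lambda\ge0\text{ and all models }p.
\end{equation}
If $\cP$ contains the mixtures, then $q^\circ$ is the unique solution of Problem~\eqref{eq:problem}.
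\end{theorem}

The proof is in Appendix~\ref{app:saddle}. The last assertion recovers the mixture characterization in~\cite[Theorem~1 and Corollary~1]{KDR}. We call $q^\circ$ the ideal solution. It will serve as a reference point whether or not it belongs to $\cP$.

\section{Parametrization and optimality of dual training}\label{sec:param}

Section~\ref{sec:setup} describes the trained model, Section~\ref{sec:optimality} gives the main theorem, and Section~\ref{sec:stochastic} treats inexact updates.

\subsection{Parametrized problem}\label{sec:setup}

Let $\{\hat s_\theta:\theta\in\Theta\}$ be the parametrized score functions, and let $\cP_\Theta\subseteq\cP$ be the class of their backward processes. The dual function of a class $\cC$ is $g_\cC(\lambda)=\inf_{p\in\cC}\cL(p,\lambda)$. The objects in~\eqref{eq:original} are
\[
\lambda^\star\in\argmax_{\lambda\ge0}g_\cP(\lambda),\qquad
\bar\lambda^\star\in\argmax_{\lambda\ge0}g_{\cP_\Theta}(\lambda),\qquad
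\bar p^\star(\lambda)\in\argmin_{p\in\cP_\Theta}\cL(p,\lambda),
\]
and $\qmix=q^{(\lambda^\star)}$. As in~\cite{KDR}, these optimizers are taken to exist. They need not be unique, and any choice is allowed.

\begin{assumption}[Score error]\label{ass:score}
For every $\lambda\ge0$, some $\theta\in\Theta$ satisfies
\[
\frac1{T-1}\sum_{t=2}^T\E_{q_t^{(\lambda)}}\norm{\hat s_\theta(x_t,t)-\nabla\log q_t^{(\lambda)}(x_t)}^2\;\le\;\es^2 .
\]
\end{assumption}

Assumptions~\ref{ass:slater}--\ref{ass:score} are the first three assumptions of~\cite{KDR}. There the score bound is imposed on the trained estimator; we need it only for some $\theta$.

\begin{remark}[Formulations covered]
In~\cite{KDR}, $\cP$ is a class of backward processes that is also treated as containing the forward laws, which it does only approximately. We allow every class $\cP\supseteq\cP_\Theta$, so both readings are covered exactly. That paper also states the problem with weighted score matching losses. By Lemma~\ref{lem:sampling}, the weights $\beta_t/2$ give the problem above. Appendix~\ref{app:weights} checks the same proof for the slightly different weights in~\cite[Appendix~A]{KDR} and for uniform weights.
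\end{remark}

\subsection{Optimality analysis}\label{sec:optimality}

The next lemma replaces the analysis of the multipliers. It is the mixture identity evaluated at $p=q^\circ$; see Appendix~\ref{app:comparison}.

\begin{lemma}[Comparison with the ideal solution]\label{lem:comparison}
Let Assumptions~\ref{ass:slater} and~\ref{ass:bounded} hold, and let $\cC$ be any nonempty class of models. For every $\lambda\geq0$,
\begin{equation}\label{eq:comparison}
\KL{q^{(\lambda)}}{q^\circ}\;\le\;\inf_{p\in\cC}\KL{q^{(\lambda)}}{p}+\frac{F^\circ-g_\cC(\lambda)}{1+\norm{\lambda}_1}.
\end{equation}
If $\lambda$ maximizes $g_\cC$, then the last term is nonpositive.
\end{lemma}

Restricting the model class may move the optimal multiplier a long way. By Lemma~\ref{lem:comparison}, it moves the mixture by no more than the error of fitting that mixture. By Lemma~\ref{lem:sampling} and Assumption~\ref{ass:score}, this error is at most
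\[
\delta\;=\;\frac{81c_1^2\,d\log^2T}{T}+\frac{c_1}{2}\,(\log T)\,\es^2 .
\]
Pinsker's inequality then gives the main theorem, as Appendix~\ref{app:main} shows.

\begin{theorem}[Optimality of dual training]\label{thm:main}
Let Assumptions~\ref{ass:slater}--\ref{ass:score} hold. Then
\[
\TV\big(\qmix,\,\bar p^\star(\bar\lambda^\star)\big)
\;\le\;3\sqrt{\delta/2}
\;\le\;20c_1\frac{\sqrt d\,\log T}{\sqrt T}+\frac32\sqrt{c_1\log T}\;\es .
\]
\end{theorem}

Up to the schedule constant $c_1$, the two terms are at most the first and third terms of~\eqref{eq:original}, so Theorem~\ref{thm:main} implies~\cite[Theorem~3]{KDR}. No term in $\nu$ is needed because the parametrization has to approximate only the scores of mixtures, and $\es$ already measures this. The bound does not depend on the number of constraints or on the size of the multipliers.

\subsection{Inexact dual training}\label{sec:stochastic}

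The practical algorithm of~\cite{KDR} starts at $\lambda(1)=0$. At step $k$ it finds $p(k)\in\cP_\Theta$ and updates the multiplier according to
\[
\cL(p(k),\lambda(k))\le g_{\cP_\Theta}(\lambda(k))+\ea^2,
\qquad
\lambda(k+1)=\big[\lambda(k)+\eta\hat f(k)\big]_+ .
\]
Given $p(k)$ and the past, $\hat f_i(k)$ has mean $\KL{q^i}{p(k)}-b_i$, and $\norm{\hat f(k)}^2$ has mean at most $S^2$. Let $\lbest(n)$ maximize $g_{\cP_\Theta}$ among the first $n$ iterates.

\begin{theorem}[Optimality of inexact dual training]\label{thm:stochastic}
Let Assumptions~\ref{ass:slater}--\ref{ass:score} hold. Fix $\xi>0$ and put $\Delta=\ea^2+\eta S^2/2+\xi$. There is a random index $N$ with $\E N\le1+\norm{\lambda^\circ}^2/(2\eta\xi)$ such that, for all $n\ge N$,
\[
\TV\big(\qmix,\,\bar p^\star(\lbest(n))\big)\;\le\;3\sqrt{\delta/2}+\sqrt{\Delta/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stochastic}. If the losses are divided by the sum of their time weights, as in~\cite{KDR}, then $\Delta$ is multiplied by that sum, which is $O(\log T)$. Theorem~\ref{thm:stochastic} is a corrected counterpart of~\cite[Theorem~4]{KDR}, which displays the optimization errors without a square root. That form does not hold in general; see Remark~\ref{rem:root}.

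\section{Conclusion}

The Lagrangian of a KL-constrained diffusion model is a scaled and shifted divergence from a mixture. As a result, the error bound for dual training is only three times the bound for fitting a single mixture, and no curvature of the dual function is involved. The argument is specific to forward KL and quadratic losses. It would be useful to have similar comparisons for the reverse KL and sample-wise constraints of~\cite{KHDR,HLA}.

\begin{thebibliography}{99}\small

\bibitem{BT} A.~Beck and M.~Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. \emph{Operations Research Letters}, 42(1):1--6, 2014.

\bibitem{BDDD} J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In \emph{ICLR}, 2024.

\bibitem{ECR} J.~Elenter, L.~F.~O. Chamon, and A.~Ribeiro. Near-optimal solutions of constrained learning problems. In \emph{ICLR}, 2024. arXiv:2403.11844.

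\bibitem{HLA} Z.~Huan, P.~Y. Lu, and S.~Aeron. Primal-dual flow matching for sample-wise constrained generation. arXiv:2610.12699, 2026.

\bibitem{Kemperman} J.~H.~B. Kemperman. On the Shannon capacity of an arbitrary channel. \emph{Indagationes Mathematicae (Proceedings)}, 77(2):101--115, 1974.

\bibitem{KDR} S.~Khalafi, D.~Ding, and A.~Ribeiro. Constrained diffusion models via dual training. In \emph{NeurIPS}, 2024. arXiv:2408.15094.

\bibitem{KHDR} S.~Khalafi, I.~Hounie, D.~Ding, and A.~Ribeiro. Composition and alignment of diffusion models using constrained learning. In \emph{NeurIPS}, 2025. arXiv:2508.19104.

\bibitem{KRD} S.~Khalafi, A.~Ribeiro, and D.~Ding. Unlearning in diffusion models: A unified framework with KL divergence and likelihood constraints. arXiv:2605.30825, 2026.

\bibitem{LWCC} G.~Li, Y.~Wei, Y.~Chen, and Y.~Chi. Towards faster non-asymptotic convergence for diffusion-based generative models. arXiv:2306.09251, 2023.

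\bibitem{PW} Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\bibitem{RP} G.~Reeves and H.~D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

\bibitem{Rioul} O.~Rioul. Information theoretic proofs of entropy power inequalities. \emph{IEEE Transactions on Information Theory}, 57(1):33--55, 2011.

\bibitem{Stam} A.~J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2(2):101--112, 1959.

\bibitem{Topsoe} F.~Tops{\o}e. An information theoretical identity and a problem involving capacity. \emph{Studia Scientiarum Mathematicarum Hungarica}, 2:291--292, 1967.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

Appendix~\ref{app:sampling} concerns only the unconstrained sampler. The whole argument about the constraints in Theorem~\ref{thm:main} is in Appendices~\ref{app:identity}--\ref{app:main}.

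\subsection{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

For a random vector $x$ with density $f_x$, write $h(x)=-\E\log f_x(x)$ and $J(x)=\E\norm{\nabla\log f_x(x)}^2$. Let $x=u+\sqrt v\,w$, where $v>0$, $u$ has finite second moment, and $w$ is an independent standard Gaussian. De Bruijn's identity~\cite{Stam,Rioul} states that $\frac{d}{dv}h(x)=\frac12J(x)$. Differentiating the convolution gives
\begin{equation}\label{eq:score}
\nabla\log f_x(x)\;=\;-\E[w\mid x]/\sqrt v\;=\;\E[\nabla\log f_u(u)\mid x],
\end{equation}
where the second form is used only when $u$ is itself Gaussian-smoothed. By Jensen's inequality, $J(x)\le d/v$ and $J(x)\le J(u)$. For such $u$, integrating de Bruijn's identity yields
\begin{equation}\label{eq:entropy}
h(x)-h(u)\;\le\;\tfrac v2\,J(u).
\end{equation}

\begin{proof}
Put $\bar\alpha_t=\alpha_1\cdots\alpha_t$, $v_t=1-\bar\alpha_t=\alpha_tv_{t-1}+\beta_t$, and $\kappa=9c_T$.

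\emph{Schedule.} We need two facts:
\begin{equation}\label{eq:schedule}
\beta_t\le\kappa\,\alpha_tv_{t-1}\ \text{ for } t\ge2,
\qquad
\bar\alpha_T\le T^{-2c-1}.
\end{equation}
Let $a_t=\min\{\beta_1(1+c_T)^{t-1},1\}$, so that $\beta_t=c_Ta_{t+1}\geq a_t-a_{t-1}$ for $t\geq2$. Then $\beta_1+\cdots+\beta_t\ge a_t$, so $v_t\ge1-e^{-a_t}\ge a_t/2$. The first fact follows from $\beta_t\le\frac94c_Ta_{t-1}$ and $\alpha_t\ge\frac12$. For $t>T/2$ we have $(1+c_T)^t\ge e^{c_TT/4}\ge T^{c_0}$, so $\beta_t=c_T$. Hence $\bar\alpha_T\le e^{-c_TT/2}=T^{-c_1/2}$, which gives the second.

\emph{One step.} Fix $t\ge2$ and let $u=\sqrt{\alpha_t}\,x_{t-1}$, so that $x_t=u+\sqrt{\beta_t}\,w_t$. Write $s=s(x_t,t)$ and $J_t=J(x_t)$, and let $\varphi$ be the density of $\cN(0,\beta_tI)$. Given $x_t$, the density of $u$ is $f_u(u)\varphi(x_t-u)/r_t(x_t)$ under $r$, and $\varphi(x_t+\beta_ts-u)$ under $p_s$. The logarithm of their ratio is
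\[
\log f_u(u)-\log r_t(x_t)+\sqrt{\beta_t}\,\langle w_t,s\rangle+\tfrac{\beta_t}{2}\norm{s}^2 .
\]
Condition on $x_t$, use~\eqref{eq:score}, and complete the square. The expectation under $r$ is
\[
e_t+\tfrac{\beta_t}{2}\,\E\norm{s-\nabla\log r_t(x_t)}^2,
\qquad\text{where}\quad
e_t=h(x_t)-h(u)-\tfrac{\beta_t}{2}J_t .
\]
The entropies are finite because the densities are bounded and have finite second moments. Both processes are Markov in reverse time, so the chain rule gives~\eqref{eq:sampling} with
\[
C(r)=\KL{r_T}{\cN(0,I)}+\sum_{t=2}^Te_t .
\]

\emph{Summation.} Given $x_0$, the law of $x_t$ is $\cN(\sqrt{\bar\alpha_t}\,x_0,v_tI)$. Hence $v_tJ_t\le d$, and $\beta_tJ_t\le\kappa d$ by~\eqref{eq:schedule}. Also $J_t\le J(u)=J_{t-1}/\alpha_t$. By~\eqref{eq:entropy} and~\eqref{eq:schedule},
\[
e_t\;\le\;\frac{\beta_t}{2}\Big(\frac{J_{t-1}}{\alpha_t}-J_t\Big)
\;\le\;\frac\kappa2\big(v_{t-1}J_{t-1}-\alpha_tv_{t-1}J_t\big)
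\;\le\;\frac\kappa2\big(v_{t-1}J_{t-1}-v_tJ_t+\kappa d\big).
\]
The sum telescopes, giving $\sum_te_t\le\frac12\kappa d(1+\kappa T)$. By convexity and the formula for the divergence between Gaussians,
\[
\KL{r_T}{\cN(0,I)}
\le\tfrac12\big(\bar\alpha_TT^{2c}-d\bar\alpha_T-d\log(1-\bar\alpha_T)\big)
\le\tfrac12\bar\alpha_T(T^{2c}+d)\le d/T .
\]
Since $\kappa T\ge2$, the total is at most $\kappa^2dT=81c_1^2\,d\,(\log^2T)/T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:identity}}\label{app:identity}

\begin{proof}
Set $\lambda_0=1$. All the divergences in $\cL(p,\lambda)$ and $\cL(q^{(\lambda)},\lambda)$ are finite, so we may subtract them term by term:
\[
\cL(p,\lambda)-\cL(q^{(\lambda)},\lambda)
=\sum_{i=0}^m\lambda_i\,\E_{q^i}\log\frac{dq^{(\lambda)}}{dp}
=(1+\norm{\lambda}_1)\,\KL{q^{(\lambda)}}{p}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:saddle}}\label{app:saddle}

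\begin{proof}
By Lemma~\ref{lem:identity}, $G=\min_p\cL(p,\cdot)$ is a minimum of affine functions, so it is upper semicontinuous. Since $G(\lambda)\le\cL(\tilde p,\lambda)\le\KL{q}{\tilde p}-\zeta\norm{\lambda}_1$, it attains its maximum. The right inequality in~\eqref{eq:saddle} follows from Lemma~\ref{lem:identity}.

For the left inequality, let $\gamma=(1-\epsilon)\lambda^\circ+\epsilon\lambda$ with $0<\epsilon<1$. Then
\[
F^\circ\;\ge\;G(\gamma)
\;=\;(1-\epsilon)\cL(q^{(\gamma)},\lambda^\circ)+\epsilon\cL(q^{(\gamma)},\lambda)
\;\ge\;(1-\epsilon)F^\circ+\epsilon\cL(q^{(\gamma)},\lambda),
\]
so $\cL(q^{(\gamma)},\lambda)\le F^\circ$. As $\epsilon\to0$, the density of $q^{(\gamma)}$ tends pointwise to that of $q^\circ$. Fatou's lemma, applied to the nonnegative integrand $a\log(a/b)-a+b$ of each divergence, gives $\cL(q^\circ,\lambda)\le F^\circ$.

Letting $\lambda_i\to\infty$ in this inequality shows that $q^\circ$ is feasible, and $\lambda=0$ gives $\KL{q}{q^\circ}\le F^\circ$. Any other feasible model has $\KL{q}{p}\ge\cL(p,\lambda^\circ)>F^\circ$ by Lemma~\ref{lem:identity}.
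\end{proof}

\subsection{Proof of Lemma~\ref{lem:comparison}}\label{app:comparison}

\begin{proof}
By Lemma~\ref{lem:identity} and the left inequality in~\eqref{eq:saddle},
\[
(1+\norm{\lambda}_1)\Big(\KL{q^{(\lambda)}}{q^\circ}-\inf_{p\in\cC}\KL{q^{(\lambda)}}{p}\Big)
=\cL(q^\circ,\lambda)-g_\cC(\lambda)\le F^\circ-g_\cC(\lambda).
\]
If $\lambda$ maximizes $g_\cC$, the right inequality in~\eqref{eq:saddle} gives $g_\cC(\lambda)\ge g_\cC(\lambda^\circ)\ge F^\circ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By Lemma~\ref{lem:identity}, $\bar p^\star(\lambda)$ minimizes $\KL{q^{(\lambda)}}{p}$ over $\cP_\Theta$. Compare it with the model of Assumption~\ref{ass:score}. Lemma~\ref{lem:sampling} and $\beta_t\le c_T$ give
\begin{equation}\label{eq:fit}
\KL{q^{(\lambda)}}{\bar p^\star(\lambda)}\le\delta\quad\text{for all }\lambda\ge0 .
\end{equation}
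Both $\cP$ and $\cP_\Theta$ contain $\bar p^\star(\lambda)$. Lemma~\ref{lem:comparison}, applied to each class, gives $\KL{q^{(\lambda^\star)}}{q^\circ}\le\delta$ and $\KL{q^{(\bar\lambda^\star)}}{q^\circ}\le\delta$. By Pinsker's inequality $\TV\le\sqrt{D_{\mathrm{KL}}/2}$, each term on the right of
\begin{equation}\label{eq:triangle}
\TV\big(\qmix,\bar p^\star(\bar\lambda^\star)\big)
\le\TV\big(q^{(\lambda^\star)},q^\circ\big)
+\TV\big(q^\circ,q^{(\bar\lambda^\star)}\big)
+\TV\big(q^{(\bar\lambda^\star)},\bar p^\star(\bar\lambda^\star)\big)
\end{equation}
is at most $\sqrt{\delta/2}$. The explicit bound follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stochastic}}\label{app:stochastic}

\begin{proof}
We use the usual supergradient estimate, as in~\cite{ECR,KDR}, but center it at $\lambda^\circ$. Let $N$ be the first $k$ with $g_{\cP_\Theta}(\lambda(k))\ge F^\circ-\Delta$, and put $V_k=\norm{\lambda(k)-\lambda^\circ}^2$. On the event $N>k$, nonexpansiveness of the projection gives
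\[
\E[V_{k+1}\mid p(k),\text{past}]
\le V_k+2\eta\big(\cL(p(k),\lambda(k))-\cL(p(k),\lambda^\circ)\big)+\eta^2S^2
\le V_k-2\eta\xi ,
\]
because $\cL(p(k),\lambda(k))\le F^\circ-\Delta+\ea^2$ and $\cL(p(k),\lambda^\circ)\ge F^\circ$. Summing for the process stopped at $N$ gives $2\eta\xi\sum_{k\ge1}\mathbb P(N>k)\le V_1=\norm{\lambda^\circ}^2$, which bounds $\E N$.

For $n\ge N$ and $\lambda=\lbest(n)$, we have $g_{\cP_\Theta}(\lambda)\ge F^\circ-\Delta$. Thus $\KL{q^{(\lambda)}}{q^\circ}\le\delta+\Delta$ by~\eqref{eq:comparison} and~\eqref{eq:fit}. Now use~\eqref{eq:triangle} with $\lambda$ in place of $\bar\lambda^\star$.
\end{proof}

\section{Details on score matching losses}\label{app:weights}

Suppose that the objective and constraints are stated for score functions, with $\KL{r}{p}$ replaced by
\[
\ell(r,s)=\sum_{t=2}^T\omega_t\,\E_{r_t}\norm{s(x_t,t)-\nabla\log r_t(x_t)}^2,
\qquad \frac{\beta_t}2\le\omega_t\le \frac{Mc_T}2 .
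\]
A common rescaling of losses and thresholds changes none of the optimizers, so uniform weights are covered with $M=1$. The weights of~\cite[Appendix~A]{KDR} are $\omega_t=\frac{\beta_t}{2}\big(1+\frac{\beta_t}{\alpha_tv_{t-1}}\big)$, and they are covered with $M=6$ by~\eqref{eq:schedule}. We check that Theorems~\ref{thm:main} and~\ref{thm:stochastic} hold for these losses, with $M\es^2$ in place of $\es^2$.

The role of the model $q^{(\lambda)}$ is played by its score $s^{(\lambda)}(\cdot,t)=\nabla\log q_t^{(\lambda)}$. This score is pointwise continuous in $\lambda$. It has linear growth by~\eqref{eq:score} and Assumption~\ref{ass:bounded}, so its losses are finite. With $\lambda_0=1$,
\[
\sum_{i=0}^m\lambda_i\,q_t^i\,\big(\nabla\log q_t^i-\nabla\log q_t^{(\lambda)}\big)=0
\]
at every point. The cross term therefore vanishes when we expand the squares around $s^{(\lambda)}$, and
\[
\cL(s,\lambda)=\cL(s^{(\lambda)},\lambda)+(1+\norm{\lambda}_1)\,\ell(q^{(\lambda)},s).
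\]
The proofs of~\eqref{eq:saddle} and Lemma~\ref{lem:comparison} used only this identity, strict feasibility, and Fatou's lemma. They apply unchanged with $s^\circ=s^{(\lambda^\circ)}$, and give
\[
\ell(q^{(\lambda)},s^\circ)\le\min_\theta\ell(q^{(\lambda)},\hat s_\theta)\le\tfrac12Mc_1(\log T)\,\es^2
\quad\text{for }\lambda\in\{\lambda^\star,\bar\lambda^\star\}.
\]
By Lemma~\ref{lem:sampling}, $\KL{r}{p_s}\le C(r)+\ell(r,s)$. The proofs in Appendices~\ref{app:main} and~\ref{app:stochastic} now conclude with $p_{s^\circ}$ in place of $q^\circ$.

\begin{remark}[The square root in Theorem~\ref{thm:stochastic}]\label{rem:root}
The last step in the proof of~\cite[Theorem~4]{KDR} uses a bound on $\norm{\lbest-\lambda^\star}^2$ as a bound on $\norm{\lbest-\lambda^\star}_1$. This produces the term $\ea^2/\mu$, which can be too small.

Take $d=m=1$, with $q$ uniform on $[-1,1]$ and $q^1$ uniform on $[0,1]$. Let both score classes be the closed convex hull of the $s^{(\lambda)}$, so that $\nu=\es=0$. Let $\ell_i$ be the normalized loss on $q^i$. For $0<a<1$, choose the threshold $\ell_1(s^{(a)})$. The problem is strictly feasible and $\lambda^\star=\bar\lambda^\star=a$. At $\lambda=0$, the primal step may return $s^{(a)}$ if $\ea^2=\ell_0(s^{(a)})$. The exact dual gradient is then zero, so $S=0$ and every iterate is zero.

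In the strong concavity proof of~\cite{KDR}, $\mu=\norm{\nabla\ell_1(s^{(a)})}^2/(1+a)^2$, where we take gradients in $L_2$ of the forward process of $q$. At $s^{(a)}$ we have $\nabla\ell_0+a\nabla\ell_1=0$ and $\norm{\nabla\ell_0}^2=4\ell_0$, so $\ea^2/\mu\le a^2$. As $T\to\infty$, the stated bound is therefore $O(a^2)$. By Lemma~\ref{lem:sampling}, however, the distance between $\qmix$ and $\bar p^\star(0)$ tends to $a/(2+2a)$, on paths as well as at time one.
\end{remark}

\end{document}
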